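# A short proof of the TripleSpin theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski, Fagan, Gouy-Pailler, Morvan, Sarlos and Atif proved that the structured matrices of their *TripleSpin*-family imitate Gaussian matrices on low-dimensional subspaces, uniformly over convex sets. Their proof relies on the Hanson–Wright inequality and on Bentkus's multivariate Berry–Esseen theorem. We prove the full theorem without citing either result. The main step rotates a signed sum of vectors into a Gaussian vector. Along the rotation, Bayes' rule lets us replace each sign by a hyperbolic tangent, whose linear term cancels the Gaussian part of the velocity. The argument is self-contained, gives explicit constants, and covers every range of dimensions covered by the original proof.

## 1 Introduction

Suppose that a randomized algorithm $\mathcal A$ multiplies data points from $\mathbb R^n$ by a Gaussian matrix $\mathbf G$ and then processes the results, perhaps nonlinearly. Random feature maps, random projection trees and cross-polytope hashing all work this way. Time and memory can be saved by using a structured matrix instead of $\mathbf G$. One example is the product $\sqrt n\,\mathbf{HD}_3\mathbf{HD}_2\mathbf{HD}_1$ of Hadamard matrices and random sign matrices [3].

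The main theorem of Choromanski et al. [1, Theorem 5.1] justifies this substitution for a large family of matrices. It considers $m$ rows acting on a subspace of dimension at most $d$. With high probability over the first two factors of the matrix, the output is close on every convex set to a Gaussian vector with nearly identity covariance. The error is $\delta^3(n)/n^{2/5}$, where $\delta(n)=\log n$ in the standard examples.

The difficulty lies in comparing a signed sum $S=\sum_j r_ja_j$ of short vectors with a Gaussian vector $Z$. In [1] this is delegated to Bentkus's theorem. We instead follow the path $X_\theta=S\cos\theta+Z\sin\theta$. Given $X_\theta$ and the other signs, the mean of $r_j$ is an explicit hyperbolic tangent. The inequality $|y-\tanh y|\le y^2/2$ then shows that the law of $X_\theta$ barely moves.

The proof uses no induction on the number of summands, Stein equation, Fourier inversion or transport theorem. It differentiates a test function only once. Apart from calculus and elementary probability, it needs the separating hyperplane theorem and the almost everywhere differentiability of Lipschitz functions.

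## 2 Related work

Randomized Hadamard matrices were used to flatten vectors by Ailon and Chazelle [4]. The TripleSpin-family was introduced in [1] and developed in [2], again through a multivariate Berry–Esseen theorem. We keep the reduction of [1], which writes the output as projections of one random vector onto almost orthogonal directions. The recent papers [5, 6] study related approximation questions for products of randomized Hadamard matrices.

Berry–Esseen bounds over convex sets were proved by Götze [7], Bentkus [8] and Raič [9], using smoothing and induction. Ling [10] and Zhilova [11] recently removed the dimensional factor from these bounds. The closest statement to our Lemma 4 is Zhilova's bound $10.9(\sum_j\|a_j\|^4)^{1/2}$ for signed sums with identity covariance. It is sharper than ours, but its proof is considerably longer. It treats the two one-sided inequalities separately, using a Wasserstein central limit theorem, a partition of the summands, density estimates and a Gaussian perimeter bound. The direct passage from a quadratic Wasserstein bound to convex sets gives only the exponent $1/3$ [12], short of the required $2/5$.

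Integrating a conditional velocity along the Gaussian interpolation goes back to Otto and Villani [13]. The method was applied to normal approximation through Stein kernels and exchangeable pairs in [14, 15, 16]. Fang and Koike [16] use moments of logarithmic order to pass to probabilities, as we do. The hyperbolic tangent formula is the textbook posterior mean of a sign in Gaussian noise, and similar identities drive Stein's method for spin systems [17]. Our contribution is to bound the velocity pointwise with this formula and to turn that bound directly into a comparison of probabilities.

The two auxiliary lemmas use known ideas. Lemma 2 is the sign case of the Hanson–Wright inequality (see [18, 19] for the general case), proved by the standard comparison of signs with Gaussians [20, Chapter 4]. Lemma 3 is a classical weak form of Ball's perimeter bound [21]. Like that bound, it rests on the fact that a line enters and leaves a convex set at most once.

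## 3 The *TripleSpin*-family

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The diagonal matrix with diagonal $t$ is $\mathbf D_t$. The matrices $\mathbf D_1,\mathbf D_2,\mathbf D_3$ have independent uniform signs on their diagonals, and $\mathbf H$ is the orthogonal Hadamard matrix. Logarithms are natural. The definitions below are those of [1].

**Definition 1 (balanced matrices).** A random matrix $\mathbf M$ with $n$ columns is $(\delta(n),p(n))$-*balanced* if $\mathbb P[\|\mathbf Mx\|_\infty>\delta(n)/\sqrt n]\le p(n)$ for each unit vector $x$.

**Definition 2 (smooth sets).** Deterministic matrices $\mathbf W^1,\dots,\mathbf W^n\in\mathbb R^{N\times n}$ form a $(\Lambda_F,\Lambda_2)$-*smooth* set if:

- within each $\mathbf W^i$, all columns have the same length;
- $(\mathbf W^i)^T\mathbf W^j$ has zero diagonal whenever $i\ne j$;
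- $\|(\mathbf W^i)^T\mathbf W^j\|_F\le\Lambda_F$ and $\|(\mathbf W^i)^T\mathbf W^j\|_2\le\Lambda_2$ for all $i,j$.

A *TripleSpin*-matrix is a product $\mathbf G_{struct}=\mathbf M_3\mathbf M_2\mathbf M_1$ of independent random matrices with the following properties.

> **Condition 1:** The $n\times n$ matrix $\mathbf M_1$ and each block $\mathbf W^i\mathbf D_\rho\mathbf M_1$ of $\mathbf M_2\mathbf M_1$ are isometries. Both $\mathbf M_1$ and $\mathbf M_2\mathbf M_1$ are $(\delta(n),p(n))$-balanced.
>
> **Condition 2:** $\mathbf M_2$ is the vertical stack of $\mathbf W^1\mathbf D_\rho,\dots,\mathbf W^n\mathbf D_\rho$. The $\mathbf W^i$ form a $(\Lambda_F,\Lambda_2)$-smooth set, and $\rho$ has i.i.d. centered entries of sub-Gaussian norm $K=\sup_{t\ge1}t^{-1/2}(\mathbb E|\rho_1|^t)^{1/t}$.
>
> **Condition 3:** $\mathbf M_3$ is block diagonal with $n$ copies of the row $r^T$, where $r\in\mathbb R^N$ is a standard Gaussian vector or a vector of independent uniform signs.

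In coordinates,
$$(\mathbf G_{struct}\,x)_i=r\cdot\mathbf W^i\mathbf D_\rho\mathbf M_1x.\tag{1}$$

**Remark 1.** The main text of [1] calls $\mathbf M_2\mathbf M_1$ an isometry. This is meant block by block, as the definition in its appendix, its examples and its proof all show. That normalization gives each coordinate in (1) variance $\|x\|^2$.

**Remark 2.** The conditions force $\rho=K\xi$, where $\xi$ is a vector of independent uniform signs. Indeed, $\mathbf M_1$ is orthogonal, so $\mathbf W^1\mathbf D_\rho$ is an isometry and $|\rho_1|\,\|\mathbf W^1e_1\|=1$. A centered variable of constant modulus is a multiple of a uniform sign, and its sub-Gaussian norm is that modulus.

The family contains the examples listed in [1].

**Lemma 1.** *Let $g$ be a standard Gaussian vector, and let $\mathbf G_0$ be a Gaussian circulant, Toeplitz or Hankel matrix. Then $\sqrt n\,\mathbf{HD}_3\mathbf{HD}_2\mathbf{HD}_1$, $\sqrt n\,\mathbf{HD}_g\mathbf{HD}_2\mathbf{HD}_1$ and $\mathbf G_0\mathbf D_2\mathbf{HD}_1$ are TripleSpin-matrices with*
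$$\delta(n)=\log n,\qquad p(n)=2ne^{-\log^2(n)/2},\qquad K=\Lambda_2=1,\qquad\Lambda_F=\sqrt n.$$

### 3.1 Blocks of *TripleSpin*-matrices

A rectangular structured matrix is built from independent blocks, each consisting of the first $m$ rows of a TripleSpin-matrix. As in [1], the guarantees are formulated for one such block.

## 4 Theoretical results

Let $\mathcal A$ use functions $f_1,\dots,f_s$. Each function $f$ applies an $m\times n$ standard Gaussian matrix $\mathbf G$ to vectors from a fixed subspace of dimension $l\le d$. Different functions may share a matrix.

Fix an orthonormal basis $x^1,\dots,x^l$ of this subspace. Then $f$ depends on $\mathbf G$ only through the standard Gaussian vector
$$\mathbf q_f=(\mathbf Gx^1,\dots,\mathbf Gx^l)\in\mathbb R^{ml}.$$
Let $\mathbf q'_f$ be the corresponding vector when a structured block replaces $\mathbf G$.

**Definition 3 ($\epsilon$-similarity).** A centered Gaussian vector is $\epsilon$-*similar* to $\mathbf q_f$ if its covariance matrix has unit diagonal and off-diagonal entries in $[-\epsilon,\epsilon]$.

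**Definition 4.** Fix the factors $\mathbf M_1,\mathbf M_2$, so that only $r$ is random. The structured algorithm belongs to $\mathcal A_{\eta,\epsilon}$ if, for each $f$, some Gaussian vector $\mathbf q_f(\epsilon)$ that is $\epsilon$-similar to $\mathbf q_f$ satisfies
$$\big|\mathbb P[\mathbf q'_f\in A]-\mathbb P[\mathbf q_f(\epsilon)\in A]\big|\le\eta\qquad\text{for all convex }A\subseteq\mathbb R^{ml}.$$

Here is the main theorem of [1], with its conditions "$n$ large enough" and "$\epsilon=o_{md}(1)$" made explicit.

**Theorem 4.1 (the TripleSpin theorem).** *Replace the Gaussian matrices of $\mathcal A$ by TripleSpin blocks of $m$ rows, and let $0<\epsilon\le1/(2md)$. With probability at least*
$$1-2p(n)sd-2\binom{md}{2}s\,\exp\left(-\frac1{32}\min\left(\frac{\epsilon^2n^2}{K^4\Lambda_F^2\delta^4(n)},\frac{\epsilon n}{K^2\Lambda_2\delta^2(n)}\right)\right)\tag{2}$$
*over $\mathbf M_1$ and $\mathbf M_2$, the structured algorithm belongs to $\mathcal A_{\eta_0,\epsilon}$, where*
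$$\eta_0=\frac{4(md)^{3/2}\,\delta(n)\,(6+\log n)^2}{\sqrt n}.$$
*In particular, it belongs to $\mathcal A_{\eta,\epsilon}$ with $\eta=\delta^3(n)/n^{2/5}$ once $n\ge C(md)^{16}$, where $C$ is an absolute constant.*

The proof in [1] obtains the error $O((md)^{7/4}\delta^3(n)/\sqrt n)$. It therefore reaches $\eta$ when $n$ is at least of order $(md)^{17.5}$, a range contained in ours. For the concrete matrices we recover [1, Theorem 5.2].

**Theorem 4.2.** *Let $n\ge C(md)^{16}$ and $0<\epsilon\le1/(2md)$. For the matrices of Lemma 1, the structured algorithm belongs to $\mathcal A_{\eta,\epsilon}$ with $\eta=\log^3(n)/n^{2/5}$, with probability at least*
$$1-4ne^{-\log^2(n)/2}sd-2\binom{md}{2}s\,e^{-\epsilon^2n/(32\log^4n)}.$$

Two hypotheses in [1] admit more than one reading. The smallness of $\epsilon$ is not quantified there, and the second balancedness assumption is phrased differently in the main text and in the appendix. The following supplement covers every reading by removing both hypotheses. It is not used in the proof of Theorem 4.1.

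**Theorem 4.3.** *For a suitable absolute constant $C$, the last assertion of Theorem 4.1 holds, with probability at least (2), for every $\epsilon>0$ and without assuming that $\mathbf M_2\mathbf M_1$ is balanced.*

## 5 Appendix

We abbreviate $\delta=\delta(n)$ and $p=p(n)$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^k$.

### 5.1 Proof of Lemma 1

Take $\mathbf M_1=\mathbf{HD}_1$ and $\mathbf D_\rho=\mathbf D_2$. For the first two matrices, take $\mathbf W^i=\sqrt n\,\mathbf D_{h_i}\mathbf H$, where $h_i$ is the $i$th row of $\mathbf H$. For the third, write $(\mathbf G_0)_{ij}=r_{\pi(i,j)}$, where $\pi$ is injective in each argument, and take $\mathbf W^ie_j=e_{\pi(i,j)}$.

In both cases (1) holds and each $\mathbf W^i$ has orthonormal columns, which gives the values of $\Lambda_2$ and $\Lambda_F$. Corresponding columns of different $\mathbf W^i$ are orthogonal, by the orthogonality of the $h_i$ or the injectivity of $\pi$.

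For a unit vector $x$, Hoeffding's inequality and a union bound give $\mathbb P[\|\mathbf{HD}_1x\|_\infty>\log(n)/\sqrt n]\le2ne^{-\log^2(n)/2}$. Finally, $\|\mathbf M_2\mathbf M_1x\|_\infty$ equals $\|\mathbf{HD}_2\mathbf M_1x\|_\infty$ or $\|\mathbf M_1x\|_\infty$, so it obeys the same bound. $\square$

### 5.2 Proof of Theorem 4.1

By (1), the coordinates of $\mathbf q'_f$ are projections of $r$ onto unit vectors. Lemma 2 shows that these vectors are almost orthogonal, which settles the case of Gaussian $r$. Lemma 4 handles the case of signs, using the boundary estimate of Lemma 3.

**Lemma 2 (quadratic forms in signs).** *Let $\mathbf T\neq0$ be a square matrix with zero diagonal, and let $\xi$ be a vector of independent uniform signs. For $\epsilon>0$,*
$$\mathbb P\big[|\xi^T\mathbf T\xi|>\epsilon\big]\le2\exp\left(-\frac1{32}\min\left(\frac{\epsilon^2}{\|\mathbf T\|_F^2},\frac{\epsilon}{\|\mathbf T\|_2}\right)\right).$$

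**Proof.** Symmetrizing $\mathbf T$ preserves the form and increases neither norm, so assume that $\mathbf T$ is symmetric. Its eigenvalues $\lambda_j$ sum to zero. Realize $\xi$ as the signs of a standard Gaussian vector $g$. Then $\mathbb E[g^T\mathbf Tg\mid\xi]=\frac2\pi\xi^T\mathbf T\xi$. For $0\le t\le1/(4\|\mathbf T\|_2)$, Jensen's inequality gives
$$\mathbb Ee^{\frac2\pi t\,\xi^T\mathbf T\xi}\le\mathbb Ee^{t\,g^T\mathbf Tg}=\prod_j(1-2t\lambda_j)^{-1/2}\le e^{2t^2\|\mathbf T\|_F^2},$$
because $-\frac12\log(1-2y)\le y+2y^2$ for $|y|\le\frac14$. Take $t=\min\big(\epsilon/(8\|\mathbf T\|_F^2),\,1/(4\|\mathbf T\|_2)\big)$. Since $2/\pi>1/2$, Markov's inequality yields $\mathbb P[\xi^T\mathbf T\xi>\epsilon]\le e^{-t\epsilon/4}$. The same bound applies to $-\mathbf T$. $\square$

**Lemma 3 (signed distance).** *Let $A$ be a nonempty proper convex subset of $\mathbb R^k$. There is a $1$-Lipschitz function $\psi$, nonpositive on $A$ and nonnegative off $A$, such that*
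$$\mathbb P[a\le\psi(Z)\le b]\le\sqrt k\,(b-a)\qquad\text{for all }a<b.$$

**Proof.** Put
$$\psi(x)=\max_{\|u\|=1}\ \inf_{y\in A}\ u\cdot(x-y).$$
The maximum exists by upper semicontinuity in $u$. Clearly $\psi\le0$ on $A$, and a separating hyperplane gives $\psi\ge0$ off $A$. The function $\psi$ is a finite-valued maximum of affine functions with unit gradients. Hence it is convex and $1$-Lipschitz, and $\|\nabla\psi\|=1$ almost everywhere.

Let $\bar\psi=\min(b,\max(a,\psi))$. On any line, $\bar\psi$ has at most two monotone pieces, so its variation is at most $2(b-a)$. The one-dimensional Gaussian density is at most $1/\sqrt{2\pi}$. Integrating along the lines parallel to a vector $w$ therefore gives
$$\mathbb E|w\cdot\nabla\bar\psi(Z)|\le\sqrt{2/\pi}\,\|w\|\,(b-a).$$
Average over an independent standard Gaussian $w$. The left side becomes $\sqrt{2/\pi}\,\mathbb E\|\nabla\bar\psi(Z)\|$, and $\mathbb E\|w\|\le\sqrt k$. Thus
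$$\mathbb P[a<\psi(Z)<b]\le\mathbb E\|\nabla\bar\psi(Z)\|\le\sqrt k\,(b-a).$$
Letting open intervals decrease to $[a,b]$ finishes the proof. $\square$

**Lemma 4 (signed sums).** *Let $a_1,\dots,a_N\in\mathbb R^k$ satisfy $\sum_ja_ja_j^T=\mathbf I$ and $\|a_j\|\le\beta\le1$. Let $S=\sum_jr_ja_j$, with independent uniform signs $r_j$. For every convex set $A$,*
$$\big|\mathbb P[S\in A]-\mathbb P[Z\in A]\big|\le9k\beta\,\big(3+\log(1/\beta)\big)^2.$$

**Proof.** Discard any zero vectors $a_j$, and assume that $A$ is nonempty and proper. The matrix with columns $a_j$ has orthonormal rows, so
$$\sum_j\|a_j\|^2=k,\qquad\Big\|\sum_jc_ja_j\Big\|^2\le\sum_jc_j^2\quad\text{for all real }c_j.\tag{3}$$

*The velocity.* Take $Z$ independent of $r$, and put
$$X_\theta=S\cos\theta+Z\sin\theta,\qquad g_j=\frac{a_j\cdot Z}{\|a_j\|},\qquad\tau_j=\|a_j\|\cot\theta.$$
Each $g_j$ is standard normal. Since $Z=\sum_j(a_j\cdot Z)a_j$, the derivative of $X_\theta$ for $0<\theta<\pi/2$ is
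$$\dot X_\theta=\sin\theta\sum_j(\tau_jg_j-r_j)\,a_j.$$

Given the signs other than $r_j$, observing $X_\theta$ amounts to observing $Y=Z+r_ja_j\cot\theta$. The likelihood ratio of $r_j=1$ to $r_j=-1$ is $\exp(2(a_j\cdot Y)\cot\theta)$. By Bayes' rule,
$$\mathbb E\big[r_j\mid X_\theta,(r_i)_{i\ne j}\big]=\tanh\big((a_j\cdot Y)\cot\theta\big)=\tanh(\tau_jg_j+\tau_j^2r_j).$$
The tower property now gives
$$\mathbb E[\dot X_\theta\mid X_\theta]=\mathbb E[V_\theta\mid X_\theta],\tag{4}$$
where
$$V_\theta=\sin\theta\sum_jc_ja_j,\qquad c_j=\tau_jg_j-\tanh(\tau_jg_j+\tau_j^2r_j).$$

Since $\tanh$ is $1$-Lipschitz and $|y-\tanh y|\le y^2/2$, we have $|c_j|\le\tau_j^2(1+g_j^2/2)$. When $\tau_j\ge1$, we also have $|c_j|\le\tau_j(|g_j|+1)$. Hence $|c_j|\le\tau_j\min(1,\tau_j)(3+g_j^2)/2$ in all cases. By (3) and $\cot\theta\le1/\theta$,
$$\|V_\theta\|\le u(\theta)R,\qquad\text{where}\quad u(\theta)=\min\Big(1,\frac\beta\theta\Big),\quad R^2=\sum_j\|a_j\|^2\Big(\frac{3+g_j^2}{2}\Big)^2.\tag{5}$$

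*Its size.* Let $L=\lfloor3+\log(1/\beta)\rfloor\ge3$. Jensen's inequality with the weights $\|a_j\|^2/k$ gives
$$\mathbb E\Big(\frac R{\sqrt k}\Big)^L\le\mathbb E\Big(\frac{3+g_1^2}2\Big)^L\le\frac{3^L+1\cdot3\cdots(2L-1)}2\le L^L,$$
where the last step uses the arithmetic–geometric mean inequality. Set $\lambda=eL\sqrt k$ and $h=\lambda\int_0^{\pi/2}u$. Then
$$\mathbb E\Big(\frac R\lambda-1\Big)_+\le\mathbb E\Big(\frac R\lambda\Big)^L\le e^{-L}\le\beta,\qquad h=\lambda\beta\Big(1+\log\frac{\pi}{2\beta}\Big)\le e\sqrt k\,\beta L^2.\tag{6}$$

*The comparison.* We let the boundary of $A$ move outward at speed $\lambda u(\theta)$ and show that little mass overtakes it. Take $\psi$ from Lemma 3. Choose a $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2h,\infty)$ and $0\le\chi'\le1/h$. Put
$$\Psi_\theta=\psi(X_\theta)-\lambda\int_0^\theta u.$$

The path $\theta\mapsto\chi(\Psi_\theta)$ is Lipschitz, with an integrable Lipschitz constant. For $\theta>0$ the vector $X_\theta$ has a density, so $\psi$ is almost surely differentiable at $X_\theta$. We may therefore apply the chain rule and Fubini's theorem. As $\Psi_\theta$ is a function of $X_\theta$, (4) lets us replace $\dot X_\theta$ by $V_\theta$. Using (5) and (6), we get
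$$\begin{aligned}\mathbb E\chi(\psi(Z)-h)-\mathbb E\chi(\psi(S))&=\int_0^{\pi/2}\mathbb E\Big[\chi'(\Psi_\theta)\big(\nabla\psi(X_\theta)\cdot V_\theta-\lambda u(\theta)\big)\Big]\,d\theta\\&\le\frac{\mathbb E(R-\lambda)_+}{h}\int_0^{\pi/2}u\ \le\ \beta.\end{aligned}$$

The first expectation on the left is at least $\mathbb P[\psi(Z)\ge3h]$, and the second is at most $\mathbb P[S\notin A]$. By Lemma 3,
$$\mathbb P[Z\notin A]\le\mathbb P[\psi(Z)\ge3h]+3h\sqrt k\le\mathbb P[S\notin A]+\beta+3h\sqrt k.$$
The same argument with $-\psi$ in place of $\psi$ exchanges $A$ with its complement. Finally, $\beta+3h\sqrt k\le\beta+3ek\beta L^2\le9k\beta L^2$. $\square$

**Proof of Theorem 4.1.** We may assume $p<1$, since otherwise (2) is negative. Then $\delta\ge1$, because every unit vector in $\mathbb R^n$ has a coordinate of modulus at least $1/\sqrt n$. By a union bound over the $s$ functions, it suffices to treat one function $f$.

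Put $k=ml\le md$, and for $i\le m$ and $\mu\le l$ let
$$y^\mu=\mathbf M_1x^\mu,\qquad v^{i,\mu}=\mathbf W^i\mathbf D_\rho y^\mu.$$
Let $\mathbf B$ be the $k\times N$ matrix with rows $v^{i,\mu}$, and let $\Sigma=\mathbf B\mathbf B^T$. By (1), $\mathbf q'_f=\mathbf Br$.

*Step 1: the entries are small.* By Condition 1, outside an event of probability at most $2dp$, all entries of the $y^\mu$ and of $\mathbf B$ have modulus at most $\delta/\sqrt n$.

*Step 2: the rows are almost orthogonal.* For fixed $i$, the vectors $v^{i,\mu}$ are orthonormal. For $i\ne j$, Remark 2 gives
$$v^{i,\mu}\cdot v^{j,\nu}=\xi^T\mathbf T\xi,\qquad\mathbf T=K^2\,\mathbf D_{y^\mu}(\mathbf W^i)^T\mathbf W^j\mathbf D_{y^\nu}.$$
Condition only on $\mathbf M_1$, and suppose that $\|y^\mu\|_\infty\le\delta/\sqrt n$ for all $\mu$. By Definition 2, $\mathbf T$ has zero diagonal and
$$\|\mathbf T\|_F\le K^2\Lambda_F\delta^2/n,\qquad\|\mathbf T\|_2\le K^2\Lambda_2\delta^2/n.$$
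Apply Lemma 2 to the at most $\binom k2$ pairs of rows. Together with Step 1, this accounts for the failure probability in (2). Outside these failures, $\Sigma$ has unit diagonal and off-diagonal entries in $[-\epsilon,\epsilon]$.

*Step 3: the output is almost Gaussian.* Fix such $\mathbf M_1,\mathbf M_2$ and take $\mathbf q_f(\epsilon)=\Sigma^{1/2}Z$. If $r$ is Gaussian, this vector has the same law as $\mathbf q'_f$.

If $r$ is a sign vector, note that the eigenvalues of $\Sigma$ are at least $1-k\epsilon\ge1/2$. The columns $a_j$ of $\Sigma^{-1/2}\mathbf B$ therefore satisfy
$$\sum_ja_ja_j^T=\mathbf I,\qquad\|a_j\|\le\beta:=\min\big(1,\delta\sqrt{2k/n}\big).$$
Apply Lemma 4 to the convex set $\Sigma^{-1/2}A$. Since $\beta\ge n^{-1/2}$,
$$\big|\mathbb P[\mathbf q'_f\in A]-\mathbb P[\mathbf q_f(\epsilon)\in A]\big|\le\frac{9\sqrt2\,k^{3/2}\delta}{\sqrt n}\Big(3+\frac12\log n\Big)^2\le\eta_0.$$

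Finally, $n\ge C(md)^{16}$ gives $(md)^{3/2}\le n^{3/32}$ and $n\ge C$. Since $3/32<1/10$, a large enough $C$ ensures $\eta_0\le\delta n^{-2/5}\le\eta$. $\square$

### 5.3 Proof of Theorem 4.2

Substitute the parameters of Lemma 1 into (2). Since $\epsilon\le1\le\log n$, the first term of the minimum is the smaller one. $\square$

### 5.4 Proof of Theorem 4.3

Keep the notation of the proof of Theorem 4.1. We may assume $p<1$ and $\eta<1$, so that $1\le\delta<n^{2/15}$. We show that the two discarded hypotheses can be replaced by events whose total failure probability is at most $p$.

First, $p$ cannot be very small. Average Definition 1 over a uniformly random unit vector $x$ independent of $\mathbf M_1$. Then $\mathbf M_1x$ has the law of $g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^n$. Since $\delta^2\le n/2$, its first coordinate exceeds $\delta/\sqrt n$ in modulus whenever $|g_1|>2\delta$ and $\sum_{j\ge2}g_j^2\le2n$. These two events are independent, and the second has probability at least $1/2$. Hence
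$$p\ge\mathbb P[2\delta<g_1<3\delta]\ge e^{-6\delta^2}.\tag{7}$$

Now fix $\mathbf M_1$ with $\|y^\mu\|_\infty\le\delta/\sqrt n$ for all $\mu$. Each $K\mathbf W^i$ is an isometry, so its rows have length at most $1$. The coordinates of $v^{i,\mu}$ are thus signed sums with variances $\sigma_j^2\le\delta^2/n$ and $\sum_j\sigma_j^2=1$. Put $b=\delta^2\log(n)/\sqrt n$. The function $t^{-1}e^{-b^2/(2t)}$ increases on $(0,b^2/2]$, an interval containing $\delta^2/n$. Hoeffding's inequality therefore gives
$$\mathbb P\big[\|v^{i,\mu}\|_\infty>b\big]\le2\sum_{j:\,\sigma_j>0}e^{-b^2/(2\sigma_j^2)}\le2n\,e^{-\delta^2\log^2(n)/2}.$$

The same isometry property shows that the matrices of Step 2 satisfy $\|\mathbf T\|_2\le\delta^2/n$ and $\|\mathbf T\|_F\le\delta^2/\sqrt n$. Apply Lemma 2 with threshold $1/(2k)$, and use $n/\delta^4\ge\delta^2n^{1/5}$. It follows that all entries of $\mathbf B$ have modulus at most $b$ and all eigenvalues of $\Sigma$ are at least $1/2$, except with probability at most
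$$2kn\,e^{-\delta^2\log^2(n)/2}+k^2e^{-\delta^2n^{1/5}/(128k^2)}.$$
For $n\ge Ck^{16}$ with $C$ large, this is at most $e^{-6\delta^2}$, hence at most $p$ by (7).

This event replaces the balancedness of $\mathbf M_2\mathbf M_1$ in Step 1 and the restriction on $\epsilon$ in Step 3. Step 2 is valid for every $\epsilon>0$. Step 3, with $b$ in place of $\delta/\sqrt n$, gives an error of at most $\eta_0\,\delta\log n$. For $C$ large, this is at most $\delta^2n^{-2/5}\le\eta$. $\square$
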